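# Fractional Powers of the Logarithm as the Optimal Strong Regret of Uncontrolled Restless Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how slowly the strong regret can grow on a fixed uncontrolled restless bandit. The player may be tuned to the instance, but on every instance with positive transition probabilities its regret must be $O(T^\rho)$ for some $\rho<1$. For every rational $\gamma\in(0,1]$ we construct a two-armed, finite-state instance on which the best possible regret is $\Theta((\log T)^\gamma)$. On another instance it is $\Theta(\log\log T)$. The order is determined by a Diophantine property of the eigenvalues of the transition matrix. On the same instances we determine, up to logarithmic factors, the tradeoff with worst-case regret. Polylogarithmic regret on the instance forces nearly linear worst-case regret, and an $\tilde O(\sqrt T)$ worst-case bound forces regret $\tilde\Omega(\sqrt T)$ on the instance at every large horizon. All the instances have a tie at the stationary belief, a case excluded by the uniqueness assumption of Tekin and Liu.

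## I. Introduction

An *uncontrolled restless bandit problem* (URBP) consists of finitely many arms, each a finite Markov chain that moves whether or not it is selected. At each step a player selects one arm, sees its state and collects the reward of that state. The transition probabilities are unknown. The *strong regret*, or simply regret, is the player's loss against the best dynamic policy that knows them.

Tekin and Liu [1] give a logarithmic regret bound under two assumptions. All transition probabilities are positive (their Assumption 1), and the optimal action is unique at certain limiting beliefs (their Assumption 3). They call the logarithmic order best possible because iid bandits are a special case. They also ask whether an instance-dependent $O(\log T)$ bound can be combined with the $\tilde O(\sqrt T)$ worst-case bound of Ortner et al. [2].

The iid lower bound does not tell us the best order on any given restless instance. Finite-armed models suggest that it is constant when optimal play is informative enough, and logarithmic otherwise. We show that restless bandits realize many orders in between. Call an algorithm *sublinear* if, on each instance with positive transition probabilities, its regret is $O(T^\rho)$ for some $\rho<1$. Our instances have one Markov arm and one constant arm, and we prove the following.

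1. For every rational $\gamma\in(0,1]$ there is an instance on which every sublinear algorithm has regret $\Omega((\log T)^\gamma)$, and some sublinear algorithm has regret $O((\log T)^\gamma)$. Eleven states give $\sqrt{\log T}$. A seven-state instance has optimal order $\log\log T$.
2. Five states suffice for any real exponent in $(0,1)$, if the lower bound is required only along a sequence of horizons.
3. On the instances of item 1, regret $n\le\sqrt T$ at horizon $T$ costs worst-case regret $T/n$. This is both necessary and sufficient up to logarithmic factors.

The mechanism is that the player can explore more cheaply by waiting. In our instances, playing the Markov arm $\tau$ steps after a bad observation costs about $\lambda^{2\tau}w(\tau)$ and yields about $\lambda^{2\tau}$ units of information, where $w$ is a trigonometric polynomial. The player needs about $\log T$ units by time $T$, so only delays $\tau=O(\log T)$ are useful. The price of information is the smallest value of $w$ in that range, and this is a question of Diophantine approximation.

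Our instances satisfy Assumption 1 of [1] but not Assumption 3, since both arms are optimal at the stationary belief. Item 3 therefore answers the question of [1] negatively under Assumption 1 alone. It makes no claim about instances that also satisfy Assumption 3.

Section II reviews earlier work, and Section III sets up the problem. Section IV constructs the instances, and Section V proves the lower bound. Sections VI and VII give a matching algorithm and compute the orders. Section VIII treats worst-case regret, and Section IX concludes. Technical proofs are in the appendices.

## II. Related Work

Instance-dependent lower bounds begin with Lai and Robbins [3]. They were extended to controlled Markov chains by Graves and Lai [4], and to finite Markov decision processes in [5], [6]. These bounds have the form $C\log T$ and do not identify the order when $C=0$. Lattimore and Munos [7] give conditions for bounded regret in structured bandits. For finite hypothesis classes, Jun and Zhang [8] obtain bounded regret whenever $C=0$, and $\log\log T$ appears there as a second-order term. Kleinberg and Slivkins [9] prove a dichotomy between nearly logarithmic and square-root regret for Lipschitz bandits. We know of no earlier finite-state bandit whose optimal order is a fractional power of $\log T$.

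For strong regret in restless bandits, Dai et al. [10] obtain a near-logarithmic bound for identical two-state arms. Ortner et al. [2] prove an $\tilde O(\sqrt T)$ bound in general, and an $\Omega(\sqrt T)$ bound whose instance depends on $T$. Two recent papers use other benchmarks. Barak et al. [11] obtain gap-dependent logarithmic regret against the myopic policy. Hira et al. [12] prove a super-logarithmic lower bound against the best single arm, for rarely switching algorithms facing hidden state spaces of unknown size.

Lattimore [13] shows that favoring one arm of an iid bandit raises the worst-case regret. There the favorable guarantee is uniform over all instances, while in Section VIII it concerns a single instance.

Several ingredients of our proofs are known.

- Policies that replay after a good observation and wait after a bad one are central to Guha et al. [14].
- Linear recurrences are embedded in Markov chains in [15], and are linked to Diophantine approximation in [16].
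- Our change of measure follows [17].
- A perturbation of size $\delta$ that is worth $\delta^2$ per step and costs $\delta^{-2}$ to detect also drives the square-root lower bound for dynamic pricing [18].
- Testing for one favored model and otherwise using a general method is the idea of Hodges' superefficient estimator.

## III. Problem Formulation and Preliminaries

### A. Model and Notation

There are two arms. The *safe arm* has one state and pays $0$. The *Markov arm* has $S$ states, a known reward vector $r\in[-1,1]^S$ and an unknown transition matrix $Q$. Its initial state $X_0$ is uniform and unobserved. At each time $t=1,2,\dots$ the player selects an arm. We reserve the word *play* for a selection of the Markov arm, which reveals $X_t$ and pays $r(X_t)$.

Adding $1$ to all rewards makes them non-negative and changes no regret. One-state arms, and observed states with equal rewards, are both allowed in [1].

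Let $\Xi$ be the set of $S\times S$ stochastic matrices with positive entries, and let $\Xi_0$ consist of those with all entries at least $1/(2S)$. Let $V_Q(T)$ be the largest expected reward that a policy knowing $Q$ can collect in $T$ steps. The regret of a possibly randomized algorithm $\alpha$, whose reward at time $t$ is $r_t$, is
$$R^\alpha_Q(T)=V_Q(T)-E_Q\sum_{t=1}^T r_t .$$
Algorithms do not know $T$, except in Section VIII.

**Definition 1.** An algorithm is *sublinear* if for every $Q\in\Xi$ there is $\rho<1$ with $R^\alpha_Q(T)=O(T^\rho)$. A function $G$ is the *optimal order* of $P\in\Xi$ if

- every sublinear algorithm satisfies $R^\alpha_P(T)\ge aG(T)-O(1)$ for some $a>0$, and
- some sublinear algorithm satisfies $R^\alpha_P(T)=O(G(T))$.

The algorithm in the second condition may be designed for $P$, and the lower bound must hold for such algorithms too.

We use one earlier regret bound, [2, Theorem 2]. Taking its confidence parameter to be $1/n$ on runs of length $n$ gives the following.

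- **(O1)** Some algorithm has regret $O(\sqrt T\log^{7/2}T)$ on every $Q\in\Xi$.
- **(O2)** For each $T\ge3$, some algorithm has regret at most $C\sqrt T\log^2T$ at time $T$ on all of $\Xi_0$, where mixing times and diameters are uniformly bounded.

The letters $c,C$ denote positive constants that depend only on $S$ and may change between lines. Constants in $O(\cdot)$ may depend on everything except the time and the epoch index. We write $\|\cdot\|$ for the Euclidean norm and its operator norm. Logarithms are natural.

### B. Average Reward

Let $V_Q(n;\psi)$ be the optimal $n$-step value when $X_0$ has law $\psi$, and let $g_Q=\lim_n V_Q(n)/n\in[0,1]$. The *shortfall* over a set of steps is $g_Q$ times their number, minus the reward collected in them. The shortfall of one step is at most $2$.

**Lemma 1.** If all entries of $Q$ are at least $p>0$, then $g_Q$ exists and the following hold.

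(i) $|V_Q(n;\psi)-ng_Q|\le 2/p$ for all $n$ and $\psi$.

(ii) An algorithm $\beta$ started afresh after any history has expected shortfall at most $S(R^\beta_Q(n)+4/p)$ over the next $n$ steps.

*Proof.* See Appendix A. ∎

### C. Costs of Plays

A play has *type* $(x,\tau)$ if the previous play took place $\tau$ steps earlier and revealed $x$. Its observation then has conditional law $Q^\tau(x,\cdot)$. Let $N_T(x,\tau)$ count such plays up to time $T$.

Suppose that $r=v-h$ with $v\in[-1,1]^S$ and $h\in[0,1]^S$. Define the *cost* of a play by
$$c_Q(x,\tau)=h(x)-(Q^\tau v)(x).$$

**Lemma 2.** For every algorithm,
$$E_Q\sum_{t\le T}r_t=E_Q\,v(Y_{\rm first})-\sum_{x,\tau}E_QN_T(x,\tau)\,c_Q(x,\tau)-E_Q\,h(Y_{\rm last}).$$
Here $Y_{\rm first}$ and $Y_{\rm last}$ are the first and last observed states, and their terms are zero if there is no play. The first term vanishes if $Q$ is doubly stochastic and $\sum_xv(x)=0$.

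*Proof.* If the observations are $Y_1,\dots,Y_N$, the total reward is
$$v(Y_1)+\sum_{i=2}^N\big(v(Y_i)-h(Y_{i-1})\big)-h(Y_N).$$
Condition each summand on the history before the corresponding play. If $Q$ is doubly stochastic, $Y_1$ is uniform. ∎

The same identity applies between two bounded stopping times. There the expected reward equals minus the expected cost, up to an additive error of at most $2$.

## IV. A Family of Instances

### A. Construction

Fix integers $d\ge1$ and $k\ge0$ and a vector $\theta\in\mathbb R^d$. Define
$$w(\tau)=\frac1d\sum_{i=1}^d\cos^{2k}\big(\pi(\tau-1)\theta_i\big),\qquad w_*(n)=\min_{1\le\tau\le n}w(\tau),$$
with $w\equiv1$ when $k=0$. The optimal order will be
$$F(T)=\Phi(\lceil\log T\rceil),\qquad\text{where}\quad\Phi(m)=\sum_{n=1}^m w_*(n).\tag{1}$$

By the binomial theorem, $\cos^{2k}x=\sum_{l=0}^ka_l\cos(2lx)$, where the $a_l$ are positive and sum to one. Let $M_0$ be the block-diagonal orthogonal matrix of size $2kd+1$ with one block $(1)$ and, for $1\le i\le d$ and $1\le l\le k$, a rotation by $2\pi l\theta_i$. Let $\xi$ be the unit vector with corresponding blocks $\sqrt{a_0}$ and $(\sqrt{a_l/d},0)$. Then $\langle\xi,M_0^{\tau-1}\xi\rangle=w(\tau)$.

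The Markov arm has $S=2kd+3$ states. Two of them, $+$ and $-$, are called *bad*, and the others are *good*. Put
$$u=\frac{e_+-e_-}{\sqrt2},\qquad z=\frac{e_++e_-}{2}-\frac{\mathbf 1}{S},\qquad \kappa=\|z\|^2=\frac12-\frac1S\in\Big[\frac16,\frac12\Big).$$
The space $\mathcal V=\{\mathbf 1,u\}^\perp$ has dimension $2kd+1$ and contains $z$. Every $y\in\mathcal V$ satisfies $y(+)=y(-)=\langle z,y\rangle$.

Identify $\mathbb R^{2kd+1}$ with $\mathcal V$ by an isometry that sends $\xi$ to $z/\|z\|$. Let $M$ act as $M_0$ on $\mathcal V$ and as zero on $\mathbf 1$ and $u$. With $\lambda=1/(10S)$ and $\Pi=\mathbf 1\mathbf 1^T/S$, define
$$P=\Pi+\lambda uu^T+\lambda^2M,\qquad v=-M^Tz,\qquad h(x)=\frac{\lambda^2}{S}\,\mathbb 1\{x\text{ good}\},\qquad r=v-h.\tag{2}$$
The matrix $P$ is doubly stochastic. Its entries are within $\lambda$ of $1/S$, so $P\in\Xi_0$. Since $\|v\|^2=\kappa$, the rewards lie in $[-1,1]$.

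**Lemma 3.** All costs under $P$ lie in $[0,1]$, and
$$c_P(\pm,\tau)=\kappa\lambda^{2\tau}w(\tau).$$
For good $x$ we have $c_P(x,1)=0$, and $c_P(x,\tau)\ge\lambda^{2\tau}$ when $\tau\ge2$. Moreover,
$$R^\alpha_P(T)=\sum_{x,\tau}E_PN_T(x,\tau)\,c_P(x,\tau)+E_P\,h(Y_{\rm last}).\tag{3}$$

*Proof.* We have $P^\tau v=-\lambda^{2\tau}M^{\tau-1}z$. At a bad state this equals
$$-\lambda^{2\tau}\langle z,M^{\tau-1}z\rangle=-\kappa\lambda^{2\tau}w(\tau).$$
At a good state it equals $\lambda^2/S$ when $\tau=1$, and has absolute value at most $\lambda^4$ when $\tau\ge2$. Since $\lambda^2/S\ge2\lambda^4$, the claims about costs follow. By Lemma 2 no policy has positive expected reward. Hence $V_P(T)=0$, which gives (3). ∎

Thus $g_P=0$. A first play from the stationary belief costs nothing, which is the tie mentioned in the Introduction.

### B. Nearby Instances

Under $P$, the slow mode $u$ has no effect on expected rewards. We couple it to the rewards by setting
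$$P_\delta=P+\delta uv^T,\qquad 0<\delta\le\lambda .$$
This matrix is doubly stochastic and belongs to $\Xi_0$. Write $g_\delta=g_{P_\delta}$ and $C_0=S/\lambda^2$.

**Lemma 4.** For every $\tau\ge1$ the good rows of $P_\delta^\tau$ and $P^\tau$ agree. In addition:

(i) $\mathrm{KL}\big(P^\tau(\pm,\cdot)\,\big\|\,P_\delta^\tau(\pm,\cdot)\big)\le C_0\delta^2\lambda^{2\tau}$.

(ii) $c_{P_\delta}(\pm,\tau)=\kappa\lambda^{2\tau}w(\tau)\mp\delta\lambda^{\tau-1}s_\tau$, where $1/9\le s_\tau\le1$.

(iii) $g_\delta\ge\delta^2/\big(60S\log(1/\delta)\big)$.

*Proof.* Since $v^TP^iu=0$ for all $i\ge0$, terms of order two or more in $\delta$ vanish when we expand $P_\delta^\tau$. Therefore
$$P_\delta^\tau=P^\tau+\delta\lambda^{\tau-1}uy_\tau^T,\qquad y_\tau=\sum_{i=0}^{\tau-1}\lambda^i(M^T)^iv .$$
The vector $u$ vanishes on good states, so the good rows agree. As $\lambda\le1/30$, we have $\|y_\tau-v\|\le\|v\|/29$ and $\|y_\tau\|\le1$.

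For (i), bound the divergence by the $\chi^2$ divergence and use that the entries of $P_\delta^\tau$ are at least $1/(2S)$. Statement (ii) holds with $s_\tau=\langle y_\tau,v\rangle/\sqrt2$.

For (iii), let $\tau$ be the least integer with $\lambda^\tau\le\delta$. Consider the policy that plays one step after a good state, $\tau$ steps after $+$, and $\tau+3$ steps after $-$. Plays after good states cost nothing. By (ii),
$$-c_{P_\delta}(+,\tau)\ge\delta\lambda^{\tau-1}\Big(\frac19-\frac\lambda2\Big)\ge\frac{\delta^2}{12},\qquad c_{P_\delta}(-,\tau+3)\le2\lambda^2\delta^2\le\frac{\delta^2}{150S}.$$
Each observation equals $+$ with probability at least $1/(2S)$. By Lemma 2, the first $n$ plays earn at least $(n-1)\delta^2/(30S)-1$ in expectation. They take at most $n(\tau+3)\le2n\log(1/\delta)$ steps. Let $n\to\infty$. ∎

## V. A Lower Bound on the Regret

We measure the information that an algorithm collects by
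$$J_T=\sum_{\tau\ge1}\lambda^{2\tau}N_T(\tau),\qquad I(T)=E_PJ_T,$$
where $N_T(\tau)=N_T(+,\tau)+N_T(-,\tau)$. The next lemma shows that collecting little information under $P$ causes large regret under $P_\delta$.

**Lemma 5.** For every algorithm, every $T$ and every $\delta\in(0,\lambda]$,
$$R^\alpha_{P_\delta}(T)+8S+\frac\delta\lambda\sqrt{T(2I(T)+1)}\ \ge\ \frac{g_\delta T}{4}\,e^{-2C_0\delta^2I(T)}.\tag{4}$$

*Proof.* Write $I=I(T)$ and $\mathcal A=\{J_T\le2I\}$. By Markov's inequality, $\mathcal A$ has probability at least $1/2$ under $P$. Let $q$ be its probability under $P_\delta$.

The first observation is uniform in both models. By the chain rule and Lemma 4, the divergence between the two laws of the history is at most $C_0\delta^2I$. Data processing gives $C_0\delta^2I\ge\frac12\log(1/q)-\log2$, that is,
$$q\ge\tfrac14e^{-2C_0\delta^2I}.$$

Let $\sigma$ be the first time $t\le T$ with $J_t>2I$, or $T$ if there is none. Then $J_\sigma\le2I+1$, and $\sigma=T$ on $\mathcal A$. Apply Lemmas 2 and 4(ii) to the algorithm that stops playing after $\sigma$. Under $P_\delta$, the expected reward up to $\sigma$ is at most
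$$\frac\delta\lambda\,E_{P_\delta}\sum_\tau\lambda^\tau N_\sigma(\tau)\le\frac\delta\lambda\sqrt{T(2I+1)},$$
by the Cauchy–Schwarz inequality.

By Lemma 1(i), the expected reward after $\sigma$ is at most $g_\delta T(1-q)+4S$, while $V_{P_\delta}(T)\ge g_\delta T-4S$. Combining the three bounds proves (4). ∎

**Theorem 1.** Let $P$ be the instance (2). Suppose that $R^\alpha_{P_\delta}(T)=O(T^\rho)$ for some $\delta\in(0,\lambda]$ and $\rho\in[1/2,1)$. Then
$$R^\alpha_P(T)\ge\frac{\kappa(1-\rho)}{4C_0\delta^2}\,F(T)-O(1).$$
In particular, if $F$ is unbounded and one exponent $\rho<1$ is valid for all $\delta$, then $R_P^\alpha(T)/F(T)\to\infty$.

*Proof.* Put $a=(1-\rho)/(4C_0\delta^2)$. If $I(T)\le a\log T$, the right side of (4) is at least $g_\delta T^{(1+\rho)/2}/4$, while the left side is $O(T^\rho+\sqrt{T\log T})$. Hence $I(T)\ge a\log T$ for all large $T$.

Fix $T\ge3$, and let $m=\lfloor\log T\rfloor$. Put
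$$I_n=\sum_{\tau\le n}\lambda^{2\tau}E_PN_T(\tau).$$
For $1\le n\le m$, consider the time $t=\lceil e^n\rceil\le T$. Delays greater than $n$ contribute at most $t\lambda^{2n}\le1$ to $J_t$. Thus $I_n\ge I(t)-1\ge an-b$, where $b$ depends on neither $n$ nor $T$.

By (3) and summation by parts,
$$\frac{R^\alpha_P(T)}{\kappa}\ge\sum_{n=1}^m(I_n-I_{n-1})w_*(n)=\sum_{n=1}^{m-1}I_n\big(w_*(n)-w_*(n+1)\big)+I_mw_*(m).$$
Every $I_n$ on the right has a non-negative coefficient. The right side is therefore at least $a\Phi(m)-b$. Finally, $F(T)\le\Phi(m)+1$. The last assertion follows by letting $\delta\to0$. ∎

## VI. The Probing with Optimized Delays (POD) Algorithm

POD checks whether the unknown matrix equals $P$, using a nearly cheapest delay among those that time permits. If it concludes that the matrix differs from $P$, it calls a fallback algorithm $\beta$.

For $Q\in\Xi$, let $Q^{[\tau]}$ be the matrix whose good rows are those of $Q$ and whose bad rows are those of $Q^\tau$.

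The procedure $\mathrm{TEST}(\tau,n,\epsilon)$ plays at once. It then plays one step after each good observation and $\tau$ steps after each bad one, until it has observations $Y_0,\dots,Y_n$. These form a Markov chain with matrix $Q^{[\tau]}$. The test *passes* if $|Z_n(x,y)|\le n\epsilon$ for all $x,y$, where
$$Z_n(x,y)=\sum_{i=1}^n\mathbb 1\{Y_{i-1}=x\}\Big(\mathbb 1\{Y_i=y\}-P^{[\tau]}(x,y)\Big).$$

Put $m_j=2^j$, $T_j=\lceil e^{m_j}\rceil$ for $j\ge1$, and $T_0=0$. Epoch $j$ consists of the times $T_{j-1}<t\le T_j$. Let
$$\eta=\frac1{8\log(1/\lambda)},\qquad\nu_j=\lceil\eta m_j\rceil,\qquad \tau_j=\max\{\tau\le\nu_j:\ w(\tau)\le2w_*(\nu_j)\}.$$
Choose nondecreasing integers $L_j\to\infty$ with $1\le L_j\le m_j$. They may grow arbitrarily slowly. Write $L(T)=L_j$ for $T$ in epoch $j$. *Basic* POD uses $\ell_j=1$, and *adaptive* POD uses $\ell_j=L_j$.

> **POD in epoch $j$**
>
> 1. If $j=1$ or epoch $j-1$ accepted, run the *slow test* $\mathrm{TEST}(\tau_j,\ \ell_jm_j\lambda^{-2\tau_j},\ \lambda^{\tau_j}m_j^{-1/4})$. Accept if it passes.
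> 2. If the slow test was skipped or failed, run the *fast test* $\mathrm{TEST}(1,\ L_jm_j,\ 3/\sqrt{L_j})$. Accept if it passes, and reject otherwise.
> 3. After accepting, *idle* until the epoch ends. This means playing exactly when the preceding step revealed a good state.
> 4. After rejecting, run a fresh copy of $\beta$ until the epoch ends.

*Fig. 1. Pseudocode of POD.*

An epoch that ends during a test counts as accepting. The two tests take $O(m_j^3e^{m_j/4})$ steps, so for all large $j$ they finish at least $2j$ steps before the epoch ends.

## VII. Analysis of the Regret of POD

### A. Bounding the Error Probabilities

Let $D_\tau(Q)=\max_{x,y}|Q^{[\tau]}(x,y)-P^{[\tau]}(x,y)|$.

**Lemma 6.** Conditionally on the history before $\mathrm{TEST}(\tau,n,\epsilon)$, the following hold.

(i) Under $P$, the test fails with probability at most $2S^2e^{-n\epsilon^2/2}$.

(ii) Suppose that the entries of $Q$ are at least $p$, that $0<D\le D_\tau(Q)$, and that $\epsilon\le pD/4$. Under $Q$, the test passes with probability at most $3e^{-np^2D^2/32}$.

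*Proof.* See Appendix B. ∎

The slow test must work against every positive matrix, not only the matrices $P_\delta$. It does so with the possible exception of $P^-=P-2\lambda uu^T$, which will turn out to be harmless.

**Lemma 7.** For every $Q\in\Xi\setminus\{P,P^-\}$ there is $a_Q>0$ such that $D_{\tau_j}(Q)\ge a_Q\lambda^{\tau_j}$ for all large $j$.

*Proof.* See Appendix C. ∎

### B. The Regret Upper Bound

**Theorem 2.** Let $P$ be the instance (2).

(a) Basic POD, with the algorithm of (O1) as fallback, is sublinear and has $R_P(T)=O(F(T))$.

(b) Adaptive POD, with any fallback $\beta$, has $R_P(T)=O(L(T)F(T))$. On every other $Q\in\Xi$ it satisfies
$$R_Q(T)=O\Big(L(T)\log T+\sum_{j:\,T_{j-1}<T}\ \max_{n\le\min(T,T_j)}R^\beta_Q(n)\Big).\tag{5}$$

*Proof.* Let $T$ lie in epoch $J$. Finitely many initial epochs contribute $O(1)$, so we consider only large $j$.

*Regret under $P$.* By (3) it suffices to bound the expected cost of epochs $1,\dots,J$. There are four contributions to epoch $j$.

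1. By Lemma 6(i), epoch $j-1$ or $j$ rejects with probability at most $4S^2e^{-2m_j}$. The cost of epoch $j$ is at most $T_j$, so this contribution is summable.
2. Suppose that epoch $j-1$ accepted. It then ended with at least $2(j-1)$ idle steps. Each observation is bad with probability at least $1/S$, and idling makes no further play after a bad observation. The first play of epoch $j$ therefore has expected cost at most $(1-1/S)^{j-1}+\lambda^{2(j-1)}$, which is summable.
3. The slow test fails with probability at most $2S^2e^{-\sqrt{m_j}/2}$. The ensuing fast test costs at most $m_j^2+1$. This is also summable.
4. The plays of the slow test after its first cost at most $\ell_jm_j\kappa\,w(\tau_j)\le\ell_jm_jw_*(\nu_j)$ in total.

Idle plays cost nothing. For large $j$ we have $\nu_j-\nu_{j-1}\ge\eta m_j/4$, and hence
$$m_jw_*(\nu_j)\le\frac4\eta\big(\Phi(\nu_j)-\Phi(\nu_{j-1})\big).$$
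Since $w_*$ is nonincreasing, $\Phi(\nu_J)\le\Phi(m_J)\le2\Phi(m_{J-1})\le2F(T)$. Thus $R_P(T)=O(\ell_JF(T))$.

*Regret under $Q\ne P$.* By Lemma 1(i) it suffices to bound the expected shortfall. Fast tests contribute $O(\sum_{j\le J}L_jm_j)=O(L(T)\log T)$. By Lemma 1(ii), runs of $\beta$ contribute at most the right side of (5). It remains to treat slow tests and idling.

If $Q=P^-$, then $Q^\tau v=P^\tau v$ for all $\tau$. All costs are as under $P$, and $g_Q=0$. The slow test and idling in epoch $j$ then have expected shortfall at most $\ell_jm_j+O(1)$, which is covered by (5).

Otherwise, Lemmas 6(ii) and 7 give $a\in(0,1)$ such that, for large $j$, epoch $j$ accepts with probability at most $6e^{-a\ell_jm_j}$. Epoch $j$ contains a slow test or idling only if epoch $j-1$ or $j$ accepts. The expected shortfall of these steps is therefore at most
$$24\min(T,T_j)\,e^{-a\ell_{j-1}m_j/2}.$$
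For adaptive POD these terms are summable, which proves (5). For basic POD they sum to $O(T^{1-a/2})$. With the fallback (O1), the right side of (5) is $O(\sqrt T\log^{7/2}T)$, so basic POD is sublinear. ∎

**Remark 1.** By (5), adaptive POD has regret $\tilde O(\sqrt T)$ on every fixed instance if its fallback does. It also has near-logarithmic regret on every $Q$ on which its fallback does. When $F$ is unbounded, Theorem 1 shows that a diverging factor such as $L(T)$ is necessary under the first of these guarantees.

### C. The Optimal Orders

**Lemma 8.** (i) If $\theta_i=2^{i/(d+1)}$ for $1\le i\le d$, then $w_*(n)=\Theta(n^{-2k/d})$.

(ii) If $d=k=1$, then for each $\gamma\in(0,1)$ some $\theta$ satisfies $0<\limsup_m\Phi(m)/m^\gamma<\infty$.

*Proof.* See Appendix D. ∎

**Theorem 3.** For all $d$, $k$ and $\theta$, the optimal order of the instance (2), in the sense of Definition 1, is $F(T)$. In particular:

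(a) For every rational $\gamma\in(0,1]$, some instance has optimal order $(\log T)^\gamma$.

(b) Some seven-state instance has optimal order $\log\log T$.

(c) For every real $\gamma\in(0,1)$ there is a five-state instance on which some sublinear algorithm has regret $O((\log T)^\gamma)$ and none has regret $o((\log T)^\gamma)$.

*Proof.* The first assertion combines Theorems 1 and 2(a). For the vector $\theta$ of Lemma 8(i), formula (1) gives
$$F(T)=\begin{cases}\Theta\big((\log T)^{1-2k/d}\big),&d>2k,\\ \Theta(\log\log T),&d=2k,\\ \Theta(1),&d<2k.\end{cases}$$
For $\gamma=a/b$ take $d=2b$ and $k=b-a$. For (b) take $d=2$ and $k=1$. Part (c) follows from Lemma 8(ii). ∎

| $k$ | $d$ | States | Optimal order |
|---|---|---|---|
| 0 | 1 | 3 | $\log T$ |
| 1 | 1 | 5 | bounded |
| 1 | 2 | 7 | $\log\log T$ |
| 1 | 3 | 9 | $(\log T)^{1/3}$ |
| 1 | 4 | 11 | $(\log T)^{1/2}$ |

*Table I. Small instances with $\theta_i=2^{i/(d+1)}$.*

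**Remark 2.** No exponent above $1$ is possible in the two-armed model. For any rewards and any target $P\in\Xi$, replace the slow test by $\mathrm{TEST}(1,m_j,m_j^{-1/4})$. Replace idling by an optimal policy for $P$ over the rest of the epoch. By Lemma 1(i), every initial segment of that policy has expected shortfall $O(1)$. The error bounds in the proof of Theorem 2 then give a sublinear algorithm with expected shortfall $O(m_j)$ in epoch $j$ under $P$, and hence regret $O(\log T)$.

## VIII. The Tradeoff with Worst-Case Regret

In this section algorithms may know the horizon. Define
$$W^\alpha(T)=\sup_{Q\in\Xi_0}R^\alpha_Q(T).$$
The chains in $\Xi_0$ mix uniformly fast, and $W^\alpha(T)=\tilde O(\sqrt T)$ is attainable by (O2). Fix $T\ge3$, and put $m=\lceil\log T\rceil$ and $\bar w=w_*(m)$. For the instances of Lemma 8(i), $\bar w=\Theta((\log T)^{-2k/d})$.

**Theorem 4.** On the instance (2), every algorithm satisfies
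$$\big(1+R^\alpha_P(T)\big)\big(\sqrt T+W^\alpha(T)\big)\ge\frac{c\,\bar w\,T}{\log T}.$$

*Proof.* We may assume $\bar w>0$. Write $I=I(T)$. Delays greater than $m$ contribute at most $1$ to $J_T$, so (3) gives
$$1+I\le2+\frac{R^\alpha_P(T)}{\kappa\bar w}\le\frac{6\,(1+R^\alpha_P(T))}{\bar w}.$$
Apply Lemma 5 with $\delta=\lambda/\sqrt{1+I}$. The exponential in (4) is at least $e^{-2S}$, and the square-root term is at most $\sqrt{2T}$. Since $I\le T$, Lemma 4(iii) gives $g_\delta\ge c/((1+I)\log T)$. Hence
$$W^\alpha(T)+8S+\sqrt{2T}\ge\frac{cT}{(1+I)\log T}.$$
The two displays prove the theorem. ∎

For the converse we show that a nearby matrix which long delays cannot distinguish from $P$ has only a second-order gain.

**Lemma 9.** If $\bar w>0$, then for every $Q\in\Xi$,
$$g_Q\le C\Big(D_m(Q)+\frac1T+\frac{m^2D_1(Q)^2}{\bar w}\Big).$$

*Proof.* See Appendix E. ∎

**Theorem 5.** Consider the instance (2), and suppose that $\bar w>0$. For every integer $1\le n\le\sqrt T$ there is an algorithm, depending on $n$ and $T$, with
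$$R_P(T)\le Cn,\qquad W(T)\le\frac{C\,T\log^3T}{n\,\bar w}.$$

*Proof.* Put $H=2\sqrt{T\log T}$. Phase 1 is $\mathrm{TEST}(1,n,2\sqrt{(\log T)/n})$. If it passes, phase 2 follows the sampling rule of a test with delay $m$, and stops as soon as some $|Z_i(x,y)|$ exceeds $H$. If phase 1 fails or phase 2 stops, the algorithm of (O2) is run for the remaining time.

Under $P$, apply Lemma 6(i) to phase 1, and to phase 2 with $\epsilon=H/i$ for each $i\le T$. The fallback is reached with probability at most $C/T$. Phase 1 costs at most $n+1$, and phase 2 costs at most $1+T\lambda^{2m}\le2$. Thus $R_P(T)\le Cn$.

Now let $Q\in\Xi_0$, and write $D_\tau=D_\tau(Q)$. Phase 1 and the fallback have expected shortfall at most $C\sqrt T\log^2T$. If $D_1\ge16S\sqrt{(\log T)/n}$, Lemma 6(ii) shows that phase 2 is reached with probability at most $3T^{-2}$, and we are done. Assume the opposite inequality.

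Let $\sigma\le T$ be the length of phase 2. We claim that $D_mE_Q\sigma\le CmH$. This is trivial if $D_m=0$. Otherwise let $i_0=\lceil8SH/D_m\rceil$. If $i_0>T$, then $\sigma<i_0$. If $i_0\le T$, Lemma 6(ii) with $\epsilon=H/i_0$ shows that phase 2 survives $i_0$ transitions with probability at most $3e^{-H^2/(2T)}=3T^{-2}$. In both cases $E_Q\sigma\le mi_0+2$, which proves the claim.

Every play of phase 2 after the first costs at most $SD_m+1/T$ under $Q$. By Lemmas 2 and 9, the expected shortfall of phase 2 is at most
$$\Big(g_Q+SD_m+\frac1T\Big)E_Q\sigma+C\le C\Big(mH+\frac{Tm^2D_1^2}{\bar w}\Big)\le\frac{C\,T\log^3T}{n\bar w}.\qquad∎$$

**Remark 3.** Consider the five-state instance of Table I. Some sublinear algorithm has bounded regret on it. Yet by Theorem 4, every algorithm with worst-case regret $\tilde O(\sqrt T)$ has regret $\tilde\Omega(\sqrt T)$ on it at all large horizons. The instance depends on neither the algorithm nor the horizon.

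## IX. Conclusion

Among sublinear algorithms, the optimal strong regret of a fixed restless bandit with positive transition probabilities can be $(\log T)^\gamma$ for any rational $\gamma\in(0,1]$, or $\log\log T$. These orders arise from a tie at the stationary belief, which leaves the player infinitely many cheap ways to explore. On the same instances, polylogarithmic regret is incompatible with a square-root worst-case bound. We have not characterized all possible optimal orders. In particular, we do not know whether $(\log T)^\gamma$ with $\gamma$ irrational can be an optimal order in the two-sided sense of Definition 1.

## Appendix A: Proof of Lemma 1

Let $U_n$ be the largest optimal $n$-step value over known initial states, attained at $x_n$. Revealing a state cannot lower the optimal value. Hence $V_Q(n;\psi)\le U_n$ and $U_{m+n}\le U_m+U_n$.

From any $\psi$, play until $x_n$ is observed, which takes at most $1/p$ steps in expectation. Then follow the optimal $n$-step policy from $x_n$ until time $n$. This gives $V_Q(n;\psi)\ge U_n-2/p$, and consequently $U_{m+n}\ge U_m+U_n-2/p$.

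Thus $U_n$ is subadditive and $U_n-2/p$ is superadditive. By Fekete's lemma, $g_Q$ exists and $ng_Q\le U_n\le ng_Q+2/p$. This proves (i).

For (ii), let $f(x)$ be the expected $n$-step shortfall of $\beta$ when $X_0=x$. By (i), the numbers $f(x)+2/p$ are non-negative, and their average is at most $R^\beta_Q(n)+4/p$. Each is at most $S$ times this average. After an arbitrary history, the expected shortfall is a convex combination of the $f(x)$. ∎

## Appendix B: Proof of Lemma 6

Under $P$, each $Z_n(x,y)$ is a martingale with increments bounded by $1$. Azuma's inequality and a union bound give (i).

For (ii), choose $x,y$ attaining $D_\tau(Q)$, and let $N=\#\{0\le i<n:Y_i=x\}$. Each observation equals $x$ with conditional probability at least $p$. By Azuma's inequality, $N\ge np/2$ except with probability $e^{-np^2/8}$.

Under $Q$,
$$Z_n(x,y)=\tilde Z_n+N\big(Q^{[\tau]}(x,y)-P^{[\tau]}(x,y)\big),$$
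where $\tilde Z_n$ is a martingale with increments bounded by $1$. If $N\ge np/2$ and the test passes, then $|\tilde Z_n|\ge npD/4$. This has probability at most $2e^{-np^2D^2/32}$. Since $D\le1$, the claim follows. ∎

## Appendix C: Proof of Lemma 7

We first show that $\tau_j\to\infty$. Fix $n$. There is $\tau'>n$ with $w(\tau')\le2w_*(n)$. If $w_*(n)>0$, this holds because arbitrarily large multiples of $\theta$ come arbitrarily close to $\mathbb Z^d$. If $w_*(n)=0$, then $\theta$ is rational and $w$ is periodic.

Suppose that $\nu_j\ge\tau'$. If $w_*(\nu_j)=w_*(n)$, then $\tau_j\ge\tau'$. Otherwise every minimizer of $w$ on $[1,\nu_j]$ exceeds $n$. In both cases $\tau_j>n$.

It remains to show that $D_\tau(Q)\ge a_Q\lambda^\tau$ for all large $\tau$. This is immediate if $Q$ and $P$ differ in a good row. It also holds if the stationary law of $Q$ is not uniform, since $Q^\tau(+,\cdot)-P^\tau(+,\cdot)$ then has a nonzero limit.

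In the remaining case, $Q-P$ is supported on the two bad rows and has zero row and column sums. We can therefore write
$$Q=\Pi+\mu uu^T+\lambda^2M+uy^T,\qquad \mu\in\mathbb R,\quad y\in\mathcal V .$$
By induction,
$$u^T(Q^\tau-P^\tau)=(\mu^\tau-\lambda^\tau)u^T+\sum_{i=0}^{\tau-1}\mu^{\tau-1-i}\lambda^{2i}y^TM^i .$$
The two terms on the right are orthogonal. If $|\mu|\ne\lambda$, the first has norm at least $\lambda^\tau/2$ for large $\tau$. If $|\mu|=\lambda$, then $y\ne0$ because $Q\notin\{P,P^-\}$, and the second has norm at least
$$\lambda^{\tau-1}\|y\|\Big(1-\frac{\lambda}{1-\lambda}\Big).$$
The left side has norm at most $\sqrt{2S}\,D_\tau(Q)$, which completes the proof. ∎

## Appendix D: Proof of Lemma 8

Let $\langle x\rangle$ be the distance from $x$ to the nearest integer. Since $2\langle x-\frac12\rangle\le|\cos\pi x|\le\pi\langle x-\frac12\rangle$,
$$w(q+1)=\Theta\Big(\max_i\big\langle q\theta_i-\tfrac12\big\rangle^{2k}\Big).\tag{6}$$

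(i) The case $k=0$ is trivial. For $k\ge1$ we use the classical arguments of Perron and Khintchine; see [19, Ch. V].

Put $\vartheta=2^{1/(d+1)}$. For $q\ge1$ and $0\le i\le d$, let $p_i$ be the integer nearest to $q\vartheta^i$, and let $\epsilon=\max_i\langle q\vartheta^i\rangle$. The number $\sum_ip_i\vartheta^{d-i}$ is a nonzero algebraic integer of size $O(q)$. Its other $d$ conjugates are obtained by replacing $\vartheta$ with $\zeta\vartheta$, where $\zeta^{d+1}=1$ and $\zeta\ne1$. Each of them is $O(\epsilon)$, because $\sum_i\zeta^{d-i}=0$. The product of all conjugates is a nonzero integer, so
$$\max_i\langle q\theta_i\rangle\ge c\,q^{-1/d}.\tag{7}$$
Since $\langle2q\theta_i\rangle\le2\langle q\theta_i-\frac12\rangle$, equations (6) and (7) give the lower bound on $w_*$.

For the upper bound, let $N\ge1$ and consider the lattice
$$\big\{\big(q/N,\ N^{1/d}(q\theta-p)\big):\ q\in\mathbb Z,\ p\in\mathbb Z^d\big\}.$$
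It has covolume one. By (7), its nonzero vectors are bounded away from zero uniformly in $N$. By Minkowski's second theorem, it contains $d+1$ independent vectors of bounded length. Hence every point is within some constant sup-distance $C$ of the lattice.

Apply this to the point $(C,\frac12N^{1/d},\dots,\frac12N^{1/d})$. We obtain $0\le q\le2CN$ with $\max_i\langle q\theta_i-\frac12\rangle\le CN^{-1/d}$. The upper bound now follows from (6).

(ii) Let $s=2/(1-\gamma)$. Define $\theta\in(0,1)$ by the continued fraction whose convergents $p_i/q_i$ have denominators
$$q_0=1,\qquad q_1=3,\qquad q_{i+1}=2\lceil q_i^{s-1}\rceil q_i+q_{i-1}.$$
All $q_i$ are odd, $q_i^s\le q_{i+1}\le5q_i^s$, and $|\theta-p_i/q_i|<1/(q_iq_{i+1})$.

Because $q_i$ is odd, the minimum of $\langle qp_i/q_i-\frac12\rangle$ over integers $q$ is $1/(2q_i)$. It is attained at some $0\le q<q_i$, for which $\langle q\theta-\frac12\rangle\le2/q_i$. Thus for $q_i\le n<q_{i+1}$,
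$$w_*(n)=O(q_i^{-2})=O(n^{\gamma-1}),$$
and so $\Phi(m)=O(m^\gamma)$.

On the other hand, $\langle q\theta-\frac12\rangle\ge1/(4q_i)$ for all $0\le q\le q_{i+1}/4$. Hence
$$\Phi(\lfloor q_{i+1}/4\rfloor)=\Omega(q_{i+1}/q_i^2)=\Omega(q_{i+1}^\gamma).\qquad∎$$

## Appendix E: Proof of Lemma 9

By Lemma 2, $g_Q\le\max\{0,\sup_{x,\tau}(-c_Q(x,\tau))\}$, so it suffices to bound $-c_Q$.

Let the row vector $\pi_Q$ be the stationary law of $Q$. Put $A=P-\Pi$ and $B=Q-\mathbf 1\pi_Q$. Then $\|A\|=\lambda$ and
$$\pi_Q-\mathbf 1^T/S=\pi_Q(Q-P)(\mathrm{Id}-A)^{-1}.$$
Hence $\|B-A\|\le C_1D_1$ for a constant $C_1$ depending only on $S$. If $C_1D_1>\lambda/m$, the lemma follows from $g_Q\le1$.

Otherwise $\|B\|\le\lambda(1+1/m)\le2\lambda$. Consequently,
$$\|B^\tau-A^\tau\|\le CmD_1\lambda^\tau\quad(\tau\le m),\qquad\|B^\tau-A^\tau\|\le2/T\quad(\tau\ge m).$$
For all $x$ and $\tau$,
$$c_P(x,\tau)-c_Q(x,\tau)=\pi_Qv+\big((B^\tau-A^\tau)v\big)(x).$$
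Evaluating this at $(+,m)$ gives $|\pi_Qv|\le SD_m+2/T$. There are now three cases.

- If $\tau>m$, then $-c_Q(x,\tau)\le SD_m+4/T$.
- If $x$ is good and $\tau=1$, then $-c_Q(x,1)\le SD_m$.
- In all other cases $c_P(x,\tau)\ge\kappa\bar w\lambda^{2\tau}$ by Lemma 3, so
$$-c_Q(x,\tau)\le SD_m+\frac2T+CmD_1\lambda^\tau-\kappa\bar w\lambda^{2\tau}.$$
Maximizing over the value of $\lambda^\tau$ bounds the last two terms by $Cm^2D_1^2/\bar w$. ∎

## References

[1] C. Tekin and M. Liu, "Learning of uncontrolled restless bandits with logarithmic strong regret," arXiv:1107.4042.

[2] R. Ortner, D. Ryabko, P. Auer and R. Munos, "Regret bounds for restless Markov bandits," *Proc. ALT*, 2012; arXiv:1209.2693.

[3] T. L. Lai and H. Robbins, "Asymptotically efficient adaptive allocation rules," *Adv. Appl. Math.*, 1985.

[4] T. L. Graves and T. L. Lai, "Asymptotically efficient adaptive choice of control laws in controlled Markov chains," *SIAM J. Control Optim.*, 1997.

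[5] A. N. Burnetas and M. N. Katehakis, "Optimal adaptive policies for Markov decision processes," *Math. Oper. Res.*, 1997.

[6] V. Boone and O.-A. Maillard, "The regret lower bound for communicating Markov decision processes," arXiv:2501.13013.

[7] T. Lattimore and R. Munos, "Bounded regret for finite-armed structured bandits," *Proc. NeurIPS*, 2014.

[8] K.-S. Jun and C. Zhang, "Crush optimism with pessimism: Structured bandits beyond asymptotic optimality," *Proc. NeurIPS*, 2020.

[9] R. Kleinberg and A. Slivkins, "Sharp dichotomies for regret minimization in metric spaces," *Proc. SODA*, 2010.

[10] W. Dai, Y. Gai, B. Krishnamachari and Q. Zhao, "The non-Bayesian restless multi-armed bandit: A case of near-logarithmic regret," arXiv:1011.4752.

[11] O. Barak, T. Gafni, S. Ginzach and K. Cohen, "Learning the myopic policy in restless bandits with unknown Markovian dynamics," arXiv:2612.03635.

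[12] T. Hira, V. Boone, U. Ayesta and I. M. Verloop, "Learning in Markovian bandits with non-observable states and constrained decision epochs," arXiv:2606.27448.

[13] T. Lattimore, "The Pareto regret frontier for bandits," *Proc. NeurIPS*, 2015.

[14] S. Guha, K. Munagala and P. Shi, "Approximation algorithms for restless bandit problems," *J. ACM*, 2010.

[15] S. Akshay, T. Antonopoulos, J. Ouaknine and J. Worrell, "Reachability problems for Markov chains," *Inform. Process. Lett.*, 2015.

[16] J. Ouaknine and J. Worrell, "Positivity problems for low-order linear recurrence sequences," *Proc. SODA*, 2014.

[17] A. Garivier, P. Ménard and G. Stoltz, "Explore first, exploit next: The true shape of regret in bandit problems," *Math. Oper. Res.*, 2019.

[18] J. Broder and P. Rusmevichientong, "Dynamic pricing under a general parametric choice model," *Oper. Res.*, 2012.

[19] J. W. S. Cassels, *An Introduction to Diophantine Approximation*, Cambridge University Press, 1957.
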